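\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A sharp dimension-free speed limit for tracking an optimal point along a geodesic with sector-bounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, an algorithm with a double integrator tracks an optimal point moving at any constant velocity, provided the gradient of the cost lies in a sector $[m,L]$. We show that negative curvature imposes a speed limit on all deterministic algorithms that use one gradient per step. Let $L>m>0$, $q=(L-m)/(L+m)$ and $v_c=\ln(1/q)$. On every Hadamard manifold with curvature at least $-1$, we construct an algorithm that converges globally and exponentially to an optimal point moving along an unknown geodesic at any unknown speed $v<v_c$. If the manifold is also symmetric, the R-convergence rate is at most $\max\{\sqrt q,qe^v\}$. In infinite-dimensional hyperbolic space, for costs whose shape may change with time, this rate is optimal for $0<v<v_c$, and zero steady-state error cannot be guaranteed for $v\ge v_c$. In $n$-dimensional hyperbolic space the speed limit is $v_c+O(\ln n/n)$ for fixed $L/m$, even for a single smooth cost that moves rigidly. Among finite-dimensional symmetric Hadamard manifolds, only Euclidean space has no speed limit.
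\end{abstract}

\section{INTRODUCTION}

An online optimization algorithm has to follow the minimizer of a cost that changes while the algorithm runs. In Euclidean space, gradient descent follows the minimizer of a smooth strongly convex cost with an error proportional to its speed \cite{Madden}. An internal model of the motion can remove this error \cite{Bastianello,Bianchin}. For an optimal point $x^*(t)=x^*(0)+at$, Wu, Petersen, Ugrinovskii and Shames \cite{Wu} obtained zero steady-state error from the recursion
\begin{equation}\label{euclid}
x(t+1)=2x(t)-x(t-1)-\alpha g(t)+\gamma g(t-1),
\end{equation}
where $g(t)$ is the gradient observed at time $t$. Their cost may be nonconvex, as long as its gradient is sector bounded. Convergence is global, and neither the gains nor the rate depend on the velocity $a$.

Many decision variables, such as covariance matrices and hyperbolic embeddings, lie on manifolds of nonpositive curvature. Constant velocity then means motion along a geodesic. Bounded tracking errors have been obtained on such manifolds \cite{Maass}. We ask whether an internal model still gives zero steady-state error at every velocity.

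Throughout, $M$ is either a finite-dimensional Hadamard manifold (complete, simply connected, with nonpositive sectional curvature) or the infinite-dimensional hyperbolic space $\Hy^\infty$. Hyperbolic spaces have curvature $-1$. We write $d$ for the distance and $\log_x$ for the inverse of $\exp_x$.

\begin{definition}\label{class}
Let $L>m>0$ and $v\ge0$. The class $\mathscr F_{m,L}(v)$ consists of the sequences $f(\cdot,t)$, $t=0,1,\dots$, of differentiable functions on $M$ for which there is a geodesic $x^*(t)$ of speed $v$ such that, for all $x$ and $t$,
\begin{equation}\label{sector}
\langle m\xi-g,\;L\xi-g\rangle\le0,\qquad
\text{where}\quad \xi=-\log_xx^*(t),\quad g=\grad f(x,t).
\end{equation}
\end{definition}

We use the constants
\[
\kappa=\frac Lm,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad
\beta=\frac2{L+m},\qquad v_c=\ln\frac{\kappa+1}{\kappa-1}.
\]
Condition \eqref{sector} is equivalent to $\|\beta g-\xi\|\le q\|\xi\|$. It implies $\langle g,\xi\rangle\ge m\|\xi\|^2$, so $x^*(t)$ is the unique minimizer. This condition is well suited to curved spaces. No function on $\Hy^n$, $n\geq2$, is globally strongly convex with a Lipschitz gradient \cite{HM,CB}, whereas squared distances and Karcher mean costs satisfy \eqref{sector} everywhere.

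We prove that, for curvature at least $-1$, every speed below $v_c$ can be tracked with zero steady-state error, and that no larger bound holds in all dimensions. We also find the optimal convergence rate in $\Hy^\infty$. It equals the rate $\sqrt q$ of \cite{Wu} up to half the limiting speed, and then increases to one.

Section \ref{sec2} reviews earlier work and collects the geometric tools. Section \ref{sec3} states and proves the results, Section \ref{sec4} applies them to a moving Karcher mean, and Section \ref{sec5} lists what remains open.

\section{Background and Preliminary Results}\label{sec2}

\subsection{Internal Models in Euclidean Space}

The gains $\alpha=2/L$ and $\gamma=2/(L+m)$ give \eqref{euclid} the rate $\sqrt q$ \cite{Wu}.\footnote{This value of $\gamma$ follows from the formula $\gamma=(1-\rho^2)/m$ derived in \cite{Wu}. Theorem~1 of the preprint prints it without the factor $2$.} Later work treats polynomial motion \cite{WPS} and other modes on the unit circle \cite{VB1} for quadratic costs, and numerical synthesis for strongly convex costs \cite{VB2}. In all of these results the motion model is marginally stable.

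Unstable models are familiar from control with limited information \cite{TM}. In particular, a single-input linear plant can be quadratically stabilized through a sector of relative width $q$ exactly when $q$ times the product of the moduli of its unstable poles is less than one \cite{FX}. Hyperbolic geodesics of speed $v$ separate by a factor $e^v$ per step, which suggests the condition $qe^v<1$. That linearization does not describe large errors or arbitrary nonlinear algorithms, and we need to treat both.

\subsection{Optimization under Negative Curvature}

Zhang and Sra \cite{ZS} used triangle comparison to analyze gradient methods for a fixed cost. Hamilton and Moitra \cite{HM} showed that exponential volume growth prevents acceleration when gradients are noisy. Criscitiello and Boumal \cite{CB} extended this to exact gradients by realizing the noise with bump functions. Our proof of Theorem \ref{finite} uses both of these ideas. Tight lower bounds for fixed Lipschitz convex costs appear in \cite{Cris,WZ}. These works concern a stationary minimizer.

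Our prediction step estimates velocity from a trailing point, as does Bonnabel's observer for geodesic motion with measured positions \cite{Bonnabel}. The proof of Theorem \ref{infinite} is a resisting oracle argument \cite{NY}. For a static Euclidean lower bound on a related nonconvex class, see \cite{GE}.

\subsection{Preliminary Results}

\begin{definition}
An \emph{algorithm} is a deterministic Borel rule that selects $x(t)$ from $g(0),\dots,g(t-1)$, where $g(s)=\grad f(x(s),s)$. It may depend on $M$, $m$ and $L$. Its error is $D(t)=d(x(t),x^*(t))$. On a given cost, it has \emph{zero steady-state error} if $D(t)\to0$, and its \emph{R-convergence rate} is $\limsup_{t\to\infty}D(t)^{1/t}$. The \emph{speed limit} $v^*(M)$ is the supremum of all $V$ for which some algorithm has zero steady-state error on every cost in $\bigcup_{v\le V}\mathscr F_{m,L}(v)$.
\end{definition}

We use the following forms of the Rauch and Toponogov comparison theorems \cite{CE,BBI}. They also hold in $\Hy^\infty$, where any finite set of points lies in a finite-dimensional hyperbolic subspace.

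\begin{itemize}
\item[(G1)] The map $\log_x:M\to T_xM$ is $1$-Lipschitz.
\item[(G2)] Suppose the curvature is at least $-1$. Then $\exp_x$ is $(\sinh r)/r$-Lipschitz on the ball of radius $r$ about the origin. If two geodesics of lengths $a$ and $b$ leave a point at angle $\psi$, the distance $\ell$ between their endpoints satisfies
\begin{equation}\label{cosine}
\cosh\ell\le\cosh(a-b)+(1-\cos\psi)\sinh a\sinh b .
\end{equation}
The value of $\psi\in[0,\pi]$ that gives equality is called the comparison angle. It does not increase when either geodesic is extended.
\item[(G3)] If the curvature is at most $-1$, the reverse of \eqref{cosine} holds.
\end{itemize}

The manifold is \emph{symmetric} if every reflection $S_y(x)=\exp_y(-\log_yx)$ is an isometry. Examples are $\R^n$, $\Hy^n$, $\Hy^\infty$ and the positive definite matrices with the affine-invariant metric. The following facts are standard \cite{Helgason}.

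\begin{itemize}
\item[(G4)] A symmetric $M$ has parallel curvature tensor. Translation by length $s$ along a unit-speed geodesic $\Gamma$ is the isometry $S_{\Gamma(s/2)}S_{\Gamma(0)}$. These translations form a one-parameter group that does not depend on the choice of origin on $\Gamma$. If $M$ is not flat, it contains a complete totally geodesic plane of constant negative curvature.
\end{itemize}

We call a cost \emph{smooth} if each $f(\cdot,t)$ is $C^\infty$. On a symmetric $M$, we call it \emph{rigid} if $f(x,t)=\tilde f(T_t^{-1}x)$, where $T_t$ is the translation along $x^*$ from $x^*(0)$ to $x^*(t)$. The twice differentiable rigid costs on $\R^n$ form the class of \cite{Wu}.

Both lower bounds will prescribe gradients at the query points. The next lemma extends such data to a cost.

\begin{lemma}\label{bump}
Fix $x^*\in M$ and put $\xi(x)=-\log_xx^*$. Let $P\subset M$ have finitely many points in each bounded set. For each $p\in P$, let $h_p\in T_pM$ satisfy $\|h_p-\xi(p)\|<q\|\xi(p)\|$. Then there is a $C^\infty$ function $f$ that satisfies \eqref{sector} about $x^*$ on all of $M$ and has $\beta\grad f(p)=h_p$ for every $p\in P$.
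\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Define
\[
b_p(x)=\langle h_p-\xi(p),\log_px\rangle\;
\chi\Big(\frac1{N_p}\ln\frac{d(p,x)}{r_p}\Big).
\]
This function is smooth, vanishes for $d(p,x)\ge r_p$, and has gradient $h_p-\xi(p)$ at $p$. By (G1),
\[
\|\grad b_p\|\le\big(1+\|\chi'\|_\infty/N_p\big)\|h_p-\xi(p)\|.
\]
Take $N_p$ large and then $r_p\le1$ small, so that the supports are disjoint and $\|\grad b_p\|\le q\|\xi\|$ on each support. Since $\xi$ is the gradient of $\frac12d(\cdot,x^*)^2$, the function $f=\beta^{-1}\big(\frac12d(\cdot,x^*)^2+\sum_pb_p\big)$ has the required properties.
\end{proof}

\section{Main Results}\label{sec3}

Define
\[
\rho^*(v)=\max\{\sqrt q,\;qe^v\}.
\]
Thus $\rho^*(v)=\sqrt q$ for $v\le v_c/2$, and $\rho^*(v)<1$ exactly when $v<v_c$.

\begin{theorem}\label{upper}
Let $M$ have sectional curvature in $[-1,0]$. There is an algorithm, depending only on $M$, $m$ and $L$, with the following property. For every initial point, every $v<v_c$ and every cost in $\mathscr F_{m,L}(v)$, the error $D(t)$ tends to zero exponentially. If $M$ is symmetric, the algorithm can be chosen so that its R-convergence rate is at most $\rho^*(v)$ on all of these costs.
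\end{theorem}

\begin{theorem}\label{infinite}
Let $M=\Hy^\infty$ and $v>0$. There is a constant $c=c(\kappa,v)>0$ such that, for every algorithm, some smooth cost in $\mathscr F_{m,L}(v)$, not necessarily rigid, gives
\[
\sinh D(t)\ge c\,\rho^*(v)^t\qquad\text{for all }t\ge0 .
\]
Hence the optimal worst-case R-convergence rate is $\rho^*(v)$ for $0<v<v_c$, and no algorithm has zero steady-state error on all of $\mathscr F_{m,L}(v)$ for $v\ge v_c$.
\end{theorem}

\begin{theorem}\label{finite}
Let $M$ have finite dimension $n$ and contain a complete totally geodesic submanifold of dimension $p\ge2$ with curvature at most $-1$. Suppose that $0<\delta<v$ and
\begin{equation}\label{entropy}
(p-1)(v-\delta)>nv_c+\ln\Big(n\ln\big(\kappa(1+2v/\delta)\big)\Big).
\end{equation}
Then, for every algorithm, some smooth cost in $\mathscr F_{m,L}(v)$ gives $D(t)\ge\delta t$ for all $t$. If $M$ is symmetric, this cost can be chosen rigid.
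\end{theorem}

\begin{corollary}\label{cor}
Fix $\kappa>1$.
\begin{enumerate}
\item $v^*(\Hy^\infty)=v_c$.
\item $v_c\le v^*(\Hy^n)\le v_c+2(\ln n)/n$ for all sufficiently large $n$.
\item A finite-dimensional symmetric Hadamard manifold has $v^*(M)=\infty$ if and only if it is Euclidean.
\end{enumerate}
Statements 2 and 3 also hold if only smooth rigid costs are admitted.
\end{corollary}

\begin{remark}
Rescaling the metric and the cost by the same factor preserves \eqref{sector}. For curvature in $[-K,0]$, Theorem \ref{upper} therefore holds with $v$ replaced by $v\sqrt K$. The guaranteed speed is $v_c/\sqrt K$, which is close to $2/(\kappa\sqrt K)$ for large $\kappa$.
\end{remark}

\subsection{Tracking below the Limit}

The construction maintains a ball of radius $R$ that is known to contain the optimal point. We measure this ball by $\sinh R$. One gradient multiplies $\sinh R$ by $q$. One step of the motion multiplies it by at most $e^v$, apart from the error in the estimated velocity. Both bounds hold for balls of any size, which is why global convergence needs no condition beyond $qe^v<1$. In this subsection the curvature lies in $[-1,0]$.

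\begin{lemma}\label{correct}
Let $g\in T_xM$ satisfy \eqref{sector} about $x^*$. Define
\begin{equation}\label{step}
z=\exp_x\Big(-s\frac g{\|g\|}\Big),\qquad
\tanh s=\sqrt{1-q^2}\,\tanh\frac{\|g\|}{\sqrt{mL}},
\end{equation}
with $z=x$ if $g=0$. Then $\sinh d(z,x^*)\le q\sinh d(x,x^*)$.
\end{lemma}

\begin{proof}
If $g=0$, then $x=x^*$. Otherwise put $D=d(x,x^*)>0$, $D_0=\|g\|/\sqrt{mL}$ and $c=\sqrt{1-q^2}=2\sqrt{mL}/(L+m)$. Let $\psi$ be the angle between $g$ and $\xi$. Condition \eqref{sector} reads
\[
\cos\psi\ge\frac c2\Big(\frac D{D_0}+\frac{D_0}D\Big).
\]
Since $\tanh$ is increasing and concave on $[0,\infty)$, the ratio $\lambda=\tanh(D/2)/\tanh(D_0/2)$ lies between $1$ and $D/D_0$. The half-angle formulas then give
\[
\cos\psi\ge\frac c2\Big(\lambda+\frac1\lambda\Big)
=c\,\frac{\cosh D\cosh D_0-1}{\sinh D\sinh D_0}.
\]
From \eqref{step}, $\cosh s=\cosh D_0\,(q^2\cosh^2D_0+c^2)^{-1/2}$. Hence \eqref{cosine} and the Cauchy--Schwarz inequality yield
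\begin{align*}
\cosh d(z,x^*)&\le\cosh s\,\big(\cosh D-c\tanh D_0\sinh D\cos\psi\big)\\
&\le\frac{q^2\cosh D\cosh D_0+c^2}{\sqrt{q^2\cosh^2D_0+c^2}}
\le\sqrt{q^2\cosh^2D+c^2}=\sqrt{1+q^2\sinh^2D}.\qedhere
\end{align*}
\end{proof}

The next lemma predicts the new position from two estimates. It advances the center by a distance $s$ no larger than the estimated speed, and $s$ tends to zero as the ball becomes large.

\begin{lemma}\label{predict}
Let $x^*$ be a geodesic of speed $v\le v_c$ and let $k\ge1$. Suppose that $d(z,x^*(t))\le r$ and $d(o,x^*(t-k))\le r'$. Define $\omega$, $\bar r$ and $s$ by
\[
\omega=\frac{\max\{d(o,z)-r-r',\,0\}}k,\qquad
\sinh\bar r=e^\omega\sinh r,\qquad
e^s=e^\omega\frac{\cosh r}{\cosh\bar r}.
\]
Let $x$ be the point at distance $s$ beyond $z$ on the ray from $o$ through $z$, with $x=z$ if $\omega=0$. Then $\omega\le v$ and
\begin{equation}\label{radius}
d(x,x^*(t+1))\le\bar r+\frac{3(r+r')}{kq}.
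\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=d(o,z)$. Since $|\ell-kv|\le r+r'$, we have $v-2(r+r')/k\le\omega\le v$. If $\omega=0$, then $\bar r=r$ and \eqref{radius} follows from the triangle inequality.

Suppose $\omega>0$, and put $\ell'=d(o,x^*(t))$. Then $|\ell-\ell'|\le r$ and $k\omega\le\min\{\ell,\ell'\}$. The definitions give
\begin{equation}\label{sid}
e^{2s}-1=\frac{e^{2\omega}-1}{\cosh^2\bar r},
\end{equation}
so $0\le s\le\omega$. Let $Y$ be the point at distance $\omega$ beyond $x^*(t)$ on the ray from $o$ through $x^*(t)$.

We first compare $Y$ with $x^*(t+1)$. Let $a$ be the velocity of $x^*$ at time $t$, and let $u=-k^{-1}\log_{x^*(t)}o$. By (G1), $\|u-a\|\le r'/k$. We have $Y=\exp_{x^*(t)}u'$ with $u'=\omega u/\|u\|$, and $\|u'-u\|=\ell'/k-\omega\le(2r+r')/k$. Both $u'$ and $a$ have norm at most $v_c$, and $(\sinh v_c)/v_c\le e^{v_c}=1/q$. Thus (G2) gives
\begin{equation}\label{Yerr}
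d(Y,x^*(t+1))\le\frac{2(r+r')}{kq}.
\end{equation}

We next compare $x$ with $Y$. Let $\Delta=\ell-\ell'$, and let $\psi$ be the comparison angle at $o$ between $z$ and $x^*(t)$. By (G2),
\begin{align*}
(1-\cos\psi)\sinh\ell\sinh\ell'&\le\cosh r-\cosh\Delta,\\
\cosh d(x,Y)&\le\cosh(\Delta+s-\omega)+(1-\cos\psi)\sinh(\ell+s)\sinh(\ell'+\omega).
\end{align*}
The function $b\mapsto(1-e^{-2b})/b$ is decreasing. Hence $\sinh(\ell+s)\le(1+1/k)e^s\sinh\ell$ and $\sinh(\ell'+\omega)\le(1+1/k)e^\omega\sinh\ell'$. It follows that
\[
\cosh d(x,Y)-1\le(1+1/k)^2(W-1),\qquad
W=\cosh(\Delta+s-\omega)+e^{s+\omega}(\cosh r-\cosh\Delta).
\]
By the arithmetic--geometric mean inequality and \eqref{sid},
\begin{align*}
W&=e^{s+\omega}\cosh r-e^{s+\Delta}\sinh\omega-e^{\omega-\Delta}\sinh s\\
&\le e^{s+\omega}\cosh r-\sqrt{(e^{2\omega}-1)(e^{2s}-1)}
=\frac{e^{2\omega}\cosh^2r-e^{2\omega}+1}{\cosh\bar r}=\cosh\bar r .
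\end{align*}
So $\sinh(d(x,Y)/2)\le(1+1/k)\sinh(\bar r/2)$. Concavity of $\arsinh$ on $[0,\infty)$ now gives $d(x,Y)\le(1+1/k)\bar r$, and also $\bar r\le e^\omega r\le r/q$. Adding \eqref{Yerr} proves \eqref{radius}.
\end{proof}

These two lemmas will give global convergence. To obtain the rate $\rho^*(v)$, we switch near the optimal point to the recursion
\begin{equation}\label{reflect}
\begin{aligned}
\theta(t)&=\min\big\{q,\;e^{-2d(x(t-1),x(t))}\big\},&
y(t)&=\exp_{x(t)}\Big(-\frac{\beta g(t)}{1+\theta(t)}\Big),\\
w(t)&=\exp_{x(t)}(-\beta g(t)),&
x(t+1)&=S_{y(t)}\big(w(t-1)\big).
\end{aligned}
\end{equation}
In $\R^n$ we have $S_y(w)=2y-w$. If $\theta(t)$ is replaced by the constant $q$, then \eqref{reflect} becomes \eqref{euclid} with $\alpha=2/L$ and $\gamma=2/(L+m)$. The reflection is thus an intrinsic form of the double integrator.

\begin{lemma}\label{local}
Let $M$ be symmetric. There is a positive nonincreasing function $\eta$ on $[0,v_c)$ with the following property. If the cost has speed $v\le V<v_c$ and $D(0),D(1)\le\eta(V)$, then \eqref{reflect}, run for $t\geq1$, has R-convergence rate at most $\rho^*(v)$.
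\end{lemma}

\begin{proof}
Put $\theta=\min\{q,e^{-2v}\}$ and $\rho_0=\rho^*(v)$. Then $\rho_0=q/\sqrt\theta\ge\sqrt\theta$. Identify the tangent spaces along $x^*$ by parallel transport. By (G4), Jacobi fields along $x^*$ solve $J''=\mathcal RJ$, with a constant self-adjoint operator $0\le\mathcal R\le v^2I$. They therefore satisfy $J(t+1)=2\cosh(\sqrt{\mathcal R})J(t)-J(t-1)$. The points $w$, $y$, $S_y(w)$ are equally spaced on a geodesic, so this formula is the differential of $(w,y)\mapsto S_y(w)$ at $(x^*(t-1),x^*(t))$.

Let $\varepsilon(t)=\log_{x^*(t)}x(t)$. This is the parallel transport of $\xi$ from $x(t)$ to $x^*(t)$. Let $\nu(t)$ be the transport of $\xi-\beta g(t)$ along the same segment, so that $\|\nu(t)\|\le q\|\varepsilon(t)\|$. We have $|\theta(t)-\theta|\le2(D(t)+D(t-1))$. Up to second-order terms, the errors of $w(t)$ and $y(t)$ are therefore $\nu(t)$ and $(\theta\varepsilon(t)+\nu(t))/(1+\theta)$. Thus
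\begin{equation}\label{lure}
\varepsilon(t+1)=B\big(\theta\varepsilon(t)+\nu(t)\big)-\nu(t-1)+\zeta(t),
\qquad B=\frac{2\cosh\sqrt{\mathcal R}}{1+\theta},
\end{equation}
where $\|\zeta(t)\|\le C(D(t)^2+D(t-1)^2)$ if $t\ge1$ and both errors are at most one. The constant is uniform in $t$ and in the geodesic. In finite dimension this follows from homogeneity of $M$ and compactness of the velocities of norm at most $v_c$. In $\Hy^\infty$, each step is determined by six points, which lie in a copy of $\Hy^5$.

Set $\varepsilon(t)=\nu(t)=0$ for $t<0$, and define $\zeta(t)$ for $t\le0$ by \eqref{lure}. Then $\zeta(-1)$ and $\zeta(0)$ are $O(D(0)+D(1))$, and earlier values vanish.

Let $\rho_0<\rho<1$. Since $2\cosh v\le\theta^{1/2}+\theta^{-1/2}$, every $b$ in the spectrum of $B$ satisfies $\theta b^2\le1$. In particular $|\theta b|\le\sqrt\theta\le\rho_0$. For complex $z$ with $|z|=\rho$,
\[
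|z-\theta b|^2-\theta|bz-1|^2=(\rho^2-\theta)(1-\theta b^2)\ge0 .
\]
The transfer functions from $\nu$ and $\zeta$ to $\varepsilon$ are $z^{-1}(zI-\theta B)^{-1}(zB-I)$ and $(zI-\theta B)^{-1}$. They are strictly causal and analytic for $|z|\ge\rho$. On $|z|=\rho$ their norms are at most $1/(\rho\sqrt\theta)$ and $1/(\rho-\rho_0)$. With $\|\varepsilon\|_T^2=\sum_{t\le T}\rho^{-2t}\|\varepsilon(t)\|^2$, Parseval's theorem gives
\[
\|\varepsilon\|_T\le\frac{\rho_0}\rho\|\varepsilon\|_T+\frac{\|\zeta\|_{T-1}}{\rho-\rho_0},
\]
and hence
\begin{equation}\label{gain}
\|\varepsilon\|_T\le(\rho-\rho_0)^{-2}\|\zeta\|_{T-1}.
\end{equation}

Suppose $D(t)\le\eta_0\le1$ for all $t<T$. Then $\|\zeta\|_{T-1}\le C_1(D(0)+D(1))+C_1\eta_0\|\varepsilon\|_T$, where $C_1$ depends only on $M$ and $\kappa$. Choose $\eta_0$ with $2C_1\eta_0\le(\rho-\rho_0)^2$. Then \eqref{gain} implies
\[
D(T)\le2C_1(\rho-\rho_0)^{-2}\rho^T\big(D(0)+D(1)\big).
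\]
If the initial errors are small enough, the right side is at most $\eta_0$, and the estimate holds for all $T$ by induction.

The choice $\rho=(1+\rho^*(V))/2$ has $\rho-\rho_0\ge(1-\rho^*(V))/2$ for all $v\le V$. It gives a threshold $\eta(V)$, nonincreasing in $V$, below which $D(t)\to0$. We may then restart the estimate at a sufficiently late time with any $\rho\in(\rho_0,1)$. This proves the rate.
\end{proof}

\begin{remark}
The gain in \eqref{reflect} has to be retuned at high speed. Take $\theta(t)\equiv q$ and the cost $\frac m2d(x,x^*(t))^2$ in hyperbolic space. By \eqref{lure}, errors normal to the geodesic have characteristic polynomial $z^2-\frac{4q\cosh v}{1+q}z+q$. It has a root larger than one once $\cosh v>(1+\cosh v_c)/2$, which happens before $v$ reaches $v_c$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{upper}]
Start at any $x(0)$ and set $R(0)=\|g(0)\|/m\ge D(0)$. At each time $t$, do the following.
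\begin{enumerate}
\item Compute $z(t)$ from $x(t)$ and $g(t)$ by \eqref{step}. Set $r(t)=\arsinh(q\sinh R(t))$.
\item Form the ball with center $z(t)$ and radius $r(t)+v_c$. For each $k=1,\dots,t$, also form the ball \eqref{radius}, using $(z,r)=(z(t),r(t))$ and $(o,r')=(z(t-k),r(t-k))$.
\item Let $x(t+1)$ and $R(t+1)$ be the center and radius of the first ball of smallest radius in this list.
\end{enumerate}
By Lemmas \ref{correct} and \ref{predict}, $D(t)\le R(t)$ for all $t$. Also $r(t)\le R(t)$.

The first ball gives $R(t+1)\le\arsinh(q\sinh R(t))+v_c$. The function $\arsinh(q\sinh R)+v_c-R$ is bounded and tends to zero as $R\to\infty$. Therefore $R(t)=o(t)$.

Put $\lambda=qe^v<1$. Since $\omega\le v$, the ball with $k=t$ now gives
\[
R(t+1)\le\arsinh(\lambda\sinh R(t))+o(1).
\]
Both $\arsinh(\lambda\sinh R)$ and $G(R)=R-\arsinh(\lambda\sinh R)$ are positive and increasing for $R>0$. Fix $b>0$ and wait until the $o(1)$ term stays below $G(b)/2$. From then on, $R(t)$ decreases by at least $G(b)/2$ per step while it exceeds $b$, and it never leaves $[0,b]$ after entering it. Thus $R(t)\to0$.

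Choose $\lambda'\in(\lambda,1)$ and then $k$ with $\lambda'+6/(kq)<1$. For all large $t$, the ball with this fixed $k$ gives
\[
R(t+1)\le\Big(\lambda'+\frac6{kq}\Big)\max\{R(t),R(t-k)\}.
\]
Hence the convergence is exponential.

Finally, let $M$ be symmetric. The computable quantity $V(t)=d(x(t-1),x(t))+R(t-1)+R(t)$ satisfies $V(t)\ge v$ and $V(t)\to v$. Switch permanently to \eqref{reflect} at the first $t\ge1$ with $V(t)<v_c$ and $R(t-1),R(t)\le\eta(V(t))$. This time is finite, and Lemma \ref{local} gives the rate.
\end{proof}

\subsection{Optimality in Infinite Dimension}

The adversary will reveal one new coordinate of the optimal point at each step. The sizes of these coordinates come from the following sequence.

\begin{lemma}\label{seq}
Let $v>0$, $\rho=\rho^*(v)$ and $\tau=2\cosh v$. There is a sequence $\phi:\mathbb Z\to\R$ such that
\[
\phi(i+1)=\tau\phi(i)-\phi(i-1),\qquad\phi(0)=1,\qquad
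\sum_{i\ge1}\rho^{2i}\phi(i)^2=\frac{q^2}{1-q^2}.
\]
\end{lemma}

\begin{proof}
If $qe^{2v}\ge1$, then $\rho=qe^v$ and we take $\phi(i)=e^{-vi}$. Otherwise $\rho=\sqrt q$, and we take the solution with $\phi(1)=\tau q/(1+q)$. Its generating function is
\[
\sum_{i\ge0}\rho^i\phi(i)z^i=\frac{1-\tau\rho z/(1+q)}{1-\tau\rho z+qz^2}
=\frac{1-q\Phi(z)}{1-q^2},\qquad
\Phi(z)=\frac{z^2-\tau\rho z+q}{1-\tau\rho z+qz^2}.
\]
Here $\Phi$ is the Blaschke product with zeros $\rho e^{\pm v}\in(0,1)$. It has modulus one on the unit circle and $\Phi(0)=q$. The mean of $|1-q\Phi|^2$ on the circle is therefore $1-q^2$. By Parseval's theorem, $\sum_{i\ge0}\rho^{2i}\phi(i)^2=1/(1-q^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
Realize $\Hy^\infty$ as $\{x\in\R\oplus\ell^2:\langle x,x\rangle=-1,\ x_0>0\}$, with $\langle x,y\rangle=-x_0y_0+\sum_{i\ge1}x_iy_i$. For distinct points $x$ and $X$ at distance $D$,
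\[
\cosh D=-\langle X,x\rangle,\qquad
\log_xX=\frac D{\sinh D}\big(X+\langle X,x\rangle x\big).
\]
If $X(0)$ and $X(1)$ are at distance $v$, the recursion $X(t+1)=\tau X(t)-X(t-1)$ generates the geodesic through them.

\emph{The geodesic.} Let $E$ be the plane of the coordinates $x_0,x_1$. We will choose orthonormal vectors $u_0,u_1,\dots$ orthogonal to $E$. With $c_j=c(1+2^{-j})$, define
\[
H(t)=\sum_{j\ge0}c_j\rho^j\phi(j-t)\,u_j .
\]
By Lemma \ref{seq}, this series converges and $H$ satisfies the recursion above. The inner products of the $H(t)$ do not depend on the choice of the $u_j$. Since $\cosh v>1$, we can fix $c>0$ so small that
\[
\cosh v+\langle H(0),H(1)\rangle\ge\sqrt{(1+\|H(0)\|^2)(1+\|H(1)\|^2)}.
\]
Then $E$ contains future-pointing timelike vectors $Z(0),Z(1)$ with
\[
\langle Z(i),Z(i)\rangle=-1-\|H(i)\|^2,\qquad
\langle Z(0),Z(1)\rangle=-\cosh v-\langle H(0),H(1)\rangle .
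\]
Extend $Z$ by the same recursion. For every choice of the $u_j$, the sequence $x^*(t)=Z(t)+H(t)$ is a geodesic of speed $v$.

\emph{The answers.} When the algorithm selects $x(t)$, choose the unit vector $u_t$ orthogonal to $E$, to $u_0,\dots,u_{t-1}$ and to $x(0),\dots,x(t)$. All $u_j$ with $j\ge t$ will then be tangent at $x(t)$. Hence $D(t)$ is already determined, and there is an orthogonal decomposition in $T_{x(t)}M$,
\[
x^*(t)+\langle x^*(t),x(t)\rangle x(t)=A_t+c_t\rho^tu_t+N_t,\qquad
N_t=\sum_{j>t}c_j\rho^j\phi(j-t)u_j ,
\]
in which $A_t$ is also already determined. The left side has norm $\sinh D(t)$. Thus
\begin{equation}\label{hidden}
\sinh^2D(t)\ge c_t^2\rho^{2t}+\|N_t\|^2 .
\end{equation}
Return the vector $g(t)$ defined by
\[
\beta g(t)=-\frac{D(t)}{\sinh D(t)}\big(A_t+c_t\rho^tu_t\big).
\]
It does not depend on later choices. Since $c_j$ is strictly decreasing, Lemma \ref{seq} gives $\|N_t\|^2<c_t^2\rho^{2t}q^2/(1-q^2)$. With \eqref{hidden}, this yields $\|N_t\|<q\sinh D(t)$. Therefore
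\[
\|\beta g(t)-\xi\|=\frac{D(t)}{\sinh D(t)}\|N_t\|<q\|\xi\|.
\]

Once all the $u_j$ have been chosen, apply Lemma \ref{bump} at each time $t$ with $P=\{x(t)\}$. This produces a smooth cost in $\mathscr F_{m,L}(v)$ on which the algorithm receives exactly these answers. The lower bound follows from \eqref{hidden}. For $v<v_c$, Theorem \ref{upper} attains the rate.
\end{proof}

\begin{remark}
The update $x(t+1)=z(t)$ from \eqref{step} uses no model of the motion. It gives $D(t+1)\le\arsinh(q\sinh D(t))+v$ along any path with steps of length at most $v$. The error is then bounded for $v<v_c$, and $\limsup D(t)/t\le v-v_c$ for $v\ge v_c$. Theorem \ref{infinite} gives $D(t)\ge(v-v_c)t-O(1)$ for geodesic motion. In $\Hy^\infty$, an internal model therefore removes the error below the limit, but it neither raises the limit nor reduces the rate of escape above it.
\end{remark}

\subsection{The Limit in Finite Dimension}

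In finite dimension the adversary runs out of new coordinates. We instead compare the information in one gradient with the rate at which geodesics spread.

\begin{proof}[Proof of Theorem \ref{finite}]
Fix a point $o$ of the given submanifold. Let $u$ be uniformly distributed on its unit tangent sphere at $o$. For a large $t_0$, put
\[
\ell_t=v(t+t_0),\qquad r_t=\delta(t+t_0),\qquad x^*(t)=\exp_o(\ell_tu).
\]
Suppose two directions $u,u'$ both place $x^*(t)$ within distance $r_t$ of a given $x\in M$. The two positions are then at most $2r_t$ apart. Applying (G3) in the submanifold gives $\|u-u'\|\le2\sinh r_t/\sinh\ell_t\le2e^{r_t-\ell_t}$. Consequently, for a constant $C_p$ and every fixed $x$,
\begin{equation}\label{spread}
\Pr\{d(x,x^*(t))\le r_t\}\le C_p\,e^{-(p-1)(v-\delta)(t+t_0)}.
\end{equation}

\emph{Two ways of answering.} On each tangent space, let $\mu$ be the measure $\|h\|^{-n}dh$ divided by the volume of the unit ball. For the query $x(t)$, define
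\begin{align*}
\mathcal G_t&=\{h:\|h-\xi\|<q\|\xi\|\},\\
\mathcal A_t&=\{h:(1-q)a_t\le\|h\|\le(1+q)(1+2v/\delta)a_t\},
\end{align*}
where $a_t=\max\{r_t,\ d(o,x(t))-\ell_t\}$. If $D(t)>r_t$, then
\[
a_t\le D(t)\le a_t+2\ell_t\le(1+2v/\delta)a_t,
\]
so $\mathcal G_t\subset\mathcal A_t$. Away from the origin, the Laplacian of $\|h\|^{-n}$ is $2n\|h\|^{-n-2}>0$. The mean value inequality thus gives $\mu(\mathcal G_t)\ge q^n$. Direct integration gives $\mu(\mathcal A_t)=n\ln(\kappa(1+2v/\delta))$. Hence
\[
\frac{\mu(\mathcal A_t)}{\mu(\mathcal G_t)}\le\Lambda:=nq^{-n}\ln\big(\kappa(1+2v/\delta)\big).
\]

Under the law $\mathsf P$, draw $\beta g(t)$ from $\mu$ restricted to $\mathcal G_t$ and normalized. Stop at the first time $T$ with $D(T)\le r_T$. Under the law $\mathsf Q$, draw it from $\mu$ restricted to $\mathcal A_t$ and normalized, and never stop. The set $\mathcal A_t$ depends only on $t$ and $x(t)$. Under $\mathsf Q$, the queries are therefore independent of $u$.

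Before time $T$, each conditional density under $\mathsf P$ is at most $\Lambda$ times the one under $\mathsf Q$. So every event $\mathcal E$ determined by $u,g(0),\dots,g(t-1)$ satisfies
\begin{equation}\label{change}
\mathsf P(\mathcal E,\ T\ge t)\le\Lambda^t\,\mathsf Q(\mathcal E).
\end{equation}
Combining \eqref{spread} and \eqref{change},
\[
\mathsf P(T<\infty)\le C_p\,e^{-(p-1)(v-\delta)t_0}\sum_{t\ge0}\big(\Lambda e^{-(p-1)(v-\delta)}\big)^t .
\]
The series converges by \eqref{entropy}, so the right side is less than one for large $t_0$. Fix an outcome with $T=\infty$ in which every answer lies in $\mathcal G_t$. For this outcome, $D(t)>r_t\ge\delta t$ for all $t$. Lemma \ref{bump}, applied at each time, gives a smooth cost with these gradients. The algorithm is deterministic, so it repeats the same queries on this cost.

\emph{A rigid cost.} Let $M$ be symmetric, and put $\tilde x(t)=T_t^{-1}x(t)$. Suppose $\tilde x(s)=\tilde x(t)$ with $s<t$. Then $x(t)=T_{t-s}x(s)$. By (G4), the point $\exp_o((t-s)vu/2)$ must be the midpoint of $S_o(x(s))$ and $x(t)$. Given the queries, at most one $u$ has this property, so the event has $\mathsf Q$-probability zero. By \eqref{change}, we may choose the outcome above so that all $\tilde x(t)$ are distinct.

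Since $d(\tilde x(t),x^*(0))=D(t)\to\infty$, every bounded set contains finitely many of these points. Apply Lemma \ref{bump} once, about $x^*(0)$, to the points $\tilde x(t)$ and the vectors $dT_t^{-1}(\beta g(t))$. The resulting $\tilde f$ defines the required rigid cost.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Statement 1 and the lower bound in statement 2 follow from Theorems \ref{upper} and \ref{infinite}.

For the upper bound, take $p=n$, $\delta=1/n$ and $v=v_c+2(\ln n)/n$. The left side of \eqref{entropy} is $nv_c+2\ln n-O(1)$, and the right side is $nv_c+\ln n+\ln\ln n+O(1)$. Theorem \ref{finite} thus applies for large $n$.

If $M$ is symmetric and not flat, rescale it so that the plane in (G4) has curvature $-1$. With $p=2$ and $\delta=1$, condition \eqref{entropy} holds for large $v$, so $v^*(M)<\infty$. If $M=\R^n$, use \eqref{euclid} with $\alpha=2/L$ and $\gamma=\beta$. At every speed, \eqref{lure} holds with $\theta=q$, $B=2I/(1+q)$ and $\zeta(t)=0$ for $t\ge1$. Since $\theta B^2\le I$, estimate \eqref{gain} holds with $\rho_0=\sqrt q$ and gives global convergence, as in \cite{Wu}.
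\end{proof}

\section{Illustrative Example}\label{sec4}

Let $M$ be finite-dimensional and symmetric. Consider data points $s_1,\dots,s_N$ with Karcher mean $x^*(0)$, the minimizer of
\[
\tilde f(x)=\frac1{2N}\sum_{i=1}^Nd(x,s_i)^2 .
\]
Suppose the data are translated along a geodesic through their mean, so that $f(x,t)=\tilde f(T_t^{-1}x)$.

The function $\tilde f$ is geodesically $1$-strongly convex, so $\langle g,\xi\rangle\ge\|\xi\|^2$. Also $\|g\|\le C\|\xi\|$ for some $C\ge1$. For $\|\xi\|\le1$ this follows from boundedness of the Hessian on a compact ball. For $\|\xi\|\ge1$ it follows from $\|g\|\le\|\xi\|+\max_id(x^*(0),s_i)$. With $m=1/2$ and $L=2C^2$,
\[
\langle m\xi-g,L\xi-g\rangle\le(mL-m-L+C^2)\|\xi\|^2\le0 .
\]
So this cost satisfies Definition \ref{class} on the whole manifold, even when its Hessian is unbounded.

To show the size of the bounds, consider the full class of costs with $\kappa=3$. Then $q=1/2$ and $v_c=\ln2\approx0.693$. On every hyperbolic space, Theorem \ref{upper} gives the rate $1/\sqrt2$ for $v\le v_c/2$ and the rate $e^v/2$ for $v_c/2\le v<v_c$. Substitution in \eqref{entropy} gives the following upper bounds on the speed limit.
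\begin{center}
\begin{tabular}{c|ccc}
$n$&$2$&$100$&$1000$\\\hline
$\delta$&$0.2$&$0.01$&$0.001$\\
upper bound on $v^*(\Hy^n)$&$4$&$0.78$&$0.704$
\end{tabular}
\end{center}

Positive definite matrices with the metric $\operatorname{tr}(X^{-1}UX^{-1}U)$ have curvature in $[-1/2,0]$ \cite{CB}. Their geodesics are $X^*(t)=Ge^{tA}G^T$, with $G$ invertible and $A$ symmetric, and the speed is $\|A\|_F$. The reflection in \eqref{reflect} is $S_Y(W)=YW^{-1}Y$. For matrices of any size, Theorem \ref{upper} gives zero steady-state error whenever $\|A\|_F<\sqrt2\,v_c$. By Corollary \ref{cor}, the speed limit is already finite for $2\times2$ matrices.

\section{CONCLUSIONS}\label{sec5}

For sector-bounded gradients and curvature in $[-1,0]$, the best dimension-free speed bound for deterministic tracking of a geodesic is $\ln\frac{\kappa+1}{\kappa-1}$. Below it, one algorithm converges globally with zero steady-state error. Above it, in hyperbolic space of high enough dimension, the optimal point of a single smooth cost can escape from any given deterministic algorithm. The freedom to choose any velocity in \cite{Wu} characterizes Euclidean space among finite-dimensional symmetric Hadamard manifolds.

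We have not determined the exact speed limit in a fixed dimension, or the optimal rate for rigid costs. The lower bounds use costs that need not be convex, and they do not cover randomized algorithms or algorithms that also observe function values.

\end{document}
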